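\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tod}{\stackrel{\mathcal D}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{An elementary proof of the limit theorem for the\\[.2cm] fully functional structural break detector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given for the theorem of Aue, Rice and S\"onmez on the null distribution of the fully functional CUSUM detector for weakly dependent curves. The detector is smoothed, and short blocks of errors are exchanged for Gaussian ones, each exchange being controlled by one Taylor expansion. The assumptions are unchanged. No central limit theorem, invariance principle, maximal inequality for the errors, martingale, tightness argument or finite-dimensional projection is used. The weak invariance principle from which the theorem is usually deduced comes out as a corollary. The limit theorems for the break date estimator are then derived as well. The one for a fixed break is shown to need a condition on ties.
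\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper is concerned with the large-sample theory behind tests for a mean break in a functional time series, a subject in which structural break analysis draws on probability in Hilbert spaces. The first procedures in the area worked with a few functional principal component scores. Berkes et al.\ (2009) treated detection and Aue et al.\ (2009) dating for independent curves, and H\"ormann and Kokoszka (2010) and Aston and Kirch (2012) allowed for serial dependence. Sharipov et al.\ (2016) and Aue et al.\ (2018) used the norm of the functional cumulative sum (CUSUM) process instead, so that no direction of change is discarded. Kirch et al.\ (2026) give a recent account and a compromise between the two types of procedures.

The null distribution of the fully functional detector is commonly obtained by applying the continuous mapping theorem to a weak invariance principle for random functions, such as those of Berkes et al.\ (2013) and Jirak (2013). All of the difficulty then sits in the invariance principle. To prove it, the errors are approximated by an $m$-dependent or a martingale difference sequence and projected onto finitely many directions. A finite-dimensional functional central limit theorem is applied, and maximal inequalities are used to remove the approximations.

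The purpose of this paper is to prove the limit theorem for the detector, Theorem 2.1 of Aue et al.\ (2018), without any of these tools. Two observations suffice. First, a maximum of $K$ Hilbert space norms can be smoothed at a cost that is logarithmic in $K$ and free of the dimension. Second, the dependence assumption says that the \emph{entire} future of the error sequence can be made independent of its past by a change of bounded total size. When a block of errors is exchanged for a Gaussian one, this change enters only through a mixed second difference, where it is multiplied by the size of the block. Blocks of polylogarithmic length are therefore long enough. For blocks this short, higher moments and fluctuations can be bounded with the triangle inequality.

Closest in method is Chatterjee (2005), who combined the replacement argument of Lindeberg (1922) with the log-sum-exp approximation of a maximum, and applied this to the maximum of a real random walk with independent steps. That combination is borrowed here. The same smoothing underlies the high-dimensional Gaussian approximations of Chernozhukov et al.\ (2013). These were carried over to time series by Zhang and Wu (2017), among others, and B\"ucher and Decker (2026) obtained approximations of this type for functional CUSUM statistics by means of coupled big blocks and projections. Lindeberg's method is classical in spaces with a smooth norm (Paulauskas and Ra\v{c}kauskas, 1989) and for dependent variables (see Doukhan and Wintenberger, 2007). Decoupling short blocks through a bound of product form is reminiscent of the treatment of associated variables in Newman (1980). The contribution here is to arrange these ideas so that dependence, infinite dimension and the maximum over time are all handled by one estimate, Lemma \ref{lem:swap}.

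Section \ref{sec:main} states the results and compares the argument with existing ones, and Section \ref{sec:conc} concludes. Proofs are collected in the appendix. The complete proof of the main theorem is Section \ref{app:main}. Sections \ref{app:cor} and \ref{app:date} contain consequences.

\section{Main results}
\label{sec:main}

Let $H=L^2[0,1]$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The observations are
\begin{equation}\label{model}
X_i=\mu+\delta\,\mathbf{1}\{i>k^*\}+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $\mu,\delta\in H$ and $k^*=\lfloor\theta n\rfloor$ with $\theta\in(0,1)$. Any mean of the errors is absorbed into $\mu$, so that $\E[\varepsilon_i]=0$. The hypotheses are $H_0\colon\delta=0$ and $H_A\colon\delta\neq0$. As in Aue et al.\ (2018), the errors are $L^p$-$m$-approximable in the sense of H\"ormann and Kokoszka (2010).

\begin{assumption}\label{ass}
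(a) $\varepsilon_i=g(\xi_i,\xi_{i-1},\ldots)$ for a measurable $H$-valued function $g$ and independent, identically distributed (iid) elements $(\xi_i\colon i\in\mathbb{Z})$ of a measurable space.

(b) Let $\varepsilon_{i,\ell}$ be obtained from $\varepsilon_i$ by replacing $\xi_{i-\ell},\xi_{i-\ell-1},\ldots$ with iid copies that are independent of $(\xi_j\colon j\in\mathbb{Z})$. For some $p>2$,
\[
A=\sum_{\ell=0}^\infty\nu_\ell<\infty,\qquad\text{where }\ \nu_\ell=\big(\E\|\varepsilon_i-\varepsilon_{i,\ell}\|^p\big)^{1/p}.
\]
\end{assumption}

The CUSUM process and the detector are
\[
S^0_{n,k}=\frac1{\sqrt n}\bigg(\sum_{i=1}^kX_i-\frac kn\sum_{i=1}^nX_i\bigg),
\qquad T_n=\max_{1\le k\le n}\|S^0_{n,k}\|^2,
\]
and the break date estimator $\hat k_n^*$ is the smallest $k$ at which the maximum is attained. Define the two-sided partial sums of the errors by $S_0=0$ and $S_k-S_{k-1}=\varepsilon_k$ for $k\in\mathbb{Z}$, and extend them to real indices by linear interpolation. Theorems are numbered as in Aue et al.\ (2018).

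\subsection{Limit theory for the detector}

Let $c_\varepsilon$ be the long-run covariance operator of the errors, that is, the integral operator with kernel $\sum_{\ell\in\mathbb{Z}}\mathrm{Cov}(\varepsilon_0(t),\varepsilon_\ell(t'))$, and let $\lambda_1,\lambda_2,\ldots$ be its eigenvalues. The main theorem is the following.

\begin{theorem}\label{th:main}
If model \eqref{model}, Assumption \ref{ass} and $H_0$ hold, then
\[
T_n\tod\sup_{0\le x\le1}\sum_{\ell=1}^\infty\lambda_\ell B_\ell^2(x)\qquad(n\to\infty),
\]
where $B_1,B_2,\ldots$ are independent standard Brownian bridges.
\end{theorem}

The proof also applies to the distance of the partial sum path from a given path. This reverses the usual order of deduction and recovers the known invariance principle. Let $\Gamma$ be an $H$-valued Brownian motion with covariance operator $c_\varepsilon$, and let $\Pi_n(x)=S_{nx}/\sqrt n$ for $x\in[0,1]$.

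\begin{cor}\label{cor}
Under Assumption \ref{ass}, $\Pi_n\tod\Gamma$ in $C([0,1];H)$, and $\E[\max_{1\le k\le n}\|S_k\|]=O(\sqrt n)$.
\end{cor}

\begin{theorem}\label{th:alt}
If model \eqref{model}, Assumption \ref{ass} and $H_A$ hold, then $T_n\to\infty$ in probability.
\end{theorem}

\subsection{Limit theory for the break date estimator}

Model \eqref{model} and Assumption \ref{ass} are in force throughout this subsection. Let $\kappa(x)=\theta x$ for $x\ge0$ and $\kappa(x)=(1-\theta)|x|$ for $x<0$.

\begin{theorem}\label{th:fixed}
Let $\delta\ne0$ be fixed and put $P(j)=-\kappa(j)\|\delta\|^2-\langle\delta,S_j\rangle$ for $j\in\mathbb{Z}$. With probability tending to one, $\hat k_n^*-k^*$ is a maximizer of the process
\begin{equation}\label{Pn}
P_n(j)=-\kappa(j)\|\delta\|^2-\langle\delta,S_{k^*+j}-S_{k^*}\rangle,\qquad j\in\mathbb{Z},
\end{equation}
which has the same law as $P$. In particular, if $P$ has almost surely a unique maximizer, then
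\[
\hat k_n^*-k^*\tod\argmax_{j\in\mathbb{Z}}P(j)\qquad(n\to\infty).
\]
\end{theorem}

The maximizer is unique if, for example, $\langle\delta,S_j\rangle$ has no atoms for any $j\ge1$. The statement differs in two respects from the one in the arXiv version of Aue et al.\ (2018). The sign and the summation range of the random walk have been adjusted to those that the calculation produces. Moreover, convergence to the smallest maximizer is asserted there without a condition on ties. An example in Section \ref{app:date} shows that this can fail; see Seijo and Sen (2011) for the general difficulty with smallest maximizers. No such issue arises for a shrinking break.

\begin{theorem}\label{th:shrink}
Let $\delta=\delta_n\ne0$ satisfy $\|\delta_n\|\to0$ and $n\|\delta_n\|^2\to\infty$, and let $\langle c_\varepsilon\delta_n,\delta_n\rangle/\|\delta_n\|^2\to\sigma^2$. Then
\[
\|\delta_n\|^2(\hat k_n^*-k^*)\tod\argmax_{x\in\mathbb{R}}Q(x)\qquad(n\to\infty),
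\]
where $Q(x)=-\kappa(x)+\sigma W(x)$ and $W$ is a two-sided standard Brownian motion.
\end{theorem}

In the final result, $c_\varepsilon\ne0$ is required only so that the limit is defined.

\begin{theorem}\label{th:null}
Let $\delta=0$ and $c_\varepsilon\ne0$, and put $\Gamma^0(x)=\Gamma(x)-x\Gamma(1)$. Then
\[
\hat k_n^*/n\tod\argmax_{0\le x\le1}\|\Gamma^0(x)\|\qquad(n\to\infty).
\]
\end{theorem}

\subsection{Two approaches based on invariance principles}

The existing routes to Theorem \ref{th:main} are briefly summarized for comparison. The first is that of Berkes et al.\ (2013), whose dependence condition was relaxed by Jirak (2013). It needs a maximal inequality for the difference between the errors and their $m$-dependent approximations, a uniform bound on the components lost in projection, and an invariance principle for $m$-dependent vectors. Three limits are then taken in turn.

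The second and shorter route follows Gordin (1969) in writing the errors as martingale differences plus a telescoping term. Hilbert space results of this kind are in Dedecker and Merlev\`ede (2003) and Cuny and Merlev\`ede (2014). After the decomposition, one projects, bounds the remaining components with Doob's inequality, verifies convergence of the conditional covariances with the ergodic theorem, and invokes the martingale functional central limit theorem. The last result requires its own proof of tightness and its own identification of the limit; see Whitt (2007).

The proof below consists of one lemma and one limit in $n$, and no limit theorem stands behind it. Besides calculus and elementary probability, it uses the spectral theorem for trace class operators and the fact that a scalar Brownian motion on $[0,1]$ is continuous with square integrable supremum. It does use $p>2$, as granted by Assumption \ref{ass}. The martingale approach also reaches $p=2$.

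\section{Conclusions}
\label{sec:conc}

The null distribution of the fully functional detector was derived, under the original assumptions, by an argument not much longer than Lindeberg's proof of the central limit theorem. Like the detector, the argument involves no dimension reduction. It also supplies the invariance principle and the maximal inequality needed for the break date estimator.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{th:main}}
\label{app:main}

Lowering $p$ preserves Assumption \ref{ass}, so let $2<p\le3$. Constants $C$ depend only on the law of the error sequence. Since $\varepsilon_{0,0}$ is an independent copy of $\varepsilon_0$, the errors have a finite $p$th moment, and $(\E\|\varepsilon_0\|^p)^{1/p}\le\nu_0\le A$ by Jensen's inequality.

Let $\gamma_\ell=\E[\varepsilon_0\otimes\varepsilon_\ell]$. For $\ell\ge0$, $\varepsilon_{\ell,\ell}$ is independent of $\varepsilon_0$, so $\gamma_\ell=\E[\varepsilon_0\otimes(\varepsilon_\ell-\varepsilon_{\ell,\ell})]$. As $x\otimes y$ has trace norm $\|x\|\|y\|$, both $\gamma_\ell$ and its adjoint $\gamma_{-\ell}$ have trace norm at most $A\nu_\ell$. The covariance operator $c_m=\sum_{|\ell|<m}(1-|\ell|/m)\gamma_\ell$ of $S_m/\sqrt m$ therefore satisfies
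\begin{equation}\label{cov}
\tr c_m\le2A^2,\qquad c_m\to c_\varepsilon\ \text{ in trace norm}\quad(m\to\infty).
\end{equation}

For integrable real random variables, let
\[
d(V,V')=\sup_f|\E f(V)-\E f(V')|,
\]
where $f$ ranges over the functions in $C^3(\mathbb{R})$ with $|f'|,|f''|,|f'''|\le1$. Then $d(V,V')\le\E|V-V'|$. Convergence in $d$ implies convergence of characteristic functions, and hence in distribution. It also implies convergence of means.

\begin{lemma}\label{lem:swap}
Let $mN\le n$ and $Y_j=(S_{jm}-S_{(j-1)m})/\sqrt n$ for $j=1,\ldots,N$. Let $G_1,\ldots,G_N$ be iid centered Gaussian elements of $H$ with the same covariance operator $(m/n)c_m$ as $Y_1$. If
\[
\Phi(y)=\max_{1\le k\le K}\|L_k(y)\|,\qquad L_k(y)=b_k+\sum_{j=1}^Na_{kj}y_j,\qquad y\in H^N,
\]
with $b_k\in H$ and $a_{kj}\in[-1,1]$, then
\[
d\big(\Phi(Y),\Phi(G)\big)\le C\big[m^{-1/6}(1+\log K)+m^pn^{1-p/2}\big].
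\]
\end{lemma}

\begin{proof}
\emph{Smoothing.} Equip $H^K$ with the norm $\max_k\|x_k\|$ and $H^N$ with the norm $|y|=\sum_j\|y_j\|$, so that the affine map $L=(L_1,\ldots,L_K)$ is $1$-Lipschitz. For $0<\eta\le1$, put
\[
Z(x)=\sum_{k=1}^K\exp\sqrt{1+\|x_k\|^2},\qquad\Phi_\eta(y)=\eta\log Z\big(L(y)/\eta\big).
\]
Since $s\le\sqrt{1+s^2}\le1+s$ for $s\ge0$,
\begin{equation}\label{smooth}
0\le\Phi_\eta-\Phi\le\eta(1+\log K).
\end{equation}
The derivatives of orders $r=1,2,3$ of $\sqrt{1+\|\cdot\|^2}$ on $H$ are bounded, because along any unit-speed line this function has the form $\sqrt{a^2+(t-t_0)^2}$ with $a\ge1$. Hence $\|D^rZ\|\le CZ$, and so $\|D^r\log Z\|\le C$ and $\|D^r\Phi_\eta\|\le C\eta^{1-r}$, with $C$ free of $K$ and $N$. For $f$ as in the definition of $d$, the second and third derivatives of $F=f\circ\Phi_\eta$ are thus bounded by $C\eta^{-2}$.

\emph{Replacement.} Take $G$ independent of all other variables. Fix $j$, identify $y\in H$ with the vector in $H^N$ having $y$ in position $j$ and zeros elsewhere, and let
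\[
U=(G_1,\ldots,G_{j-1},0,Y_{j+1},\ldots,Y_N).
\]
Define $U'$ in the same way, but with $\varepsilon_{i,i-jm}$ in place of $\varepsilon_i$ for every $i>jm$. By Assumption \ref{ass},
\[
U'\text{ is independent of }(Y_j,G_j),\qquad\big(\E|U-U'|^2\big)^{1/2}\le A/\sqrt n.
\]
Now expand the increment of $F$ at $U$ using the derivatives at $U'$:
\begin{equation}\label{taylor}
F(U+y)-F(U)=DF(U')y+\tfrac12D^2F(U')(y,y)+\rho(y).
\end{equation}
The left side differs from $F(U'+y)-F(U')$ by a mixed second difference, which is at most $C\eta^{-2}\|y\|\,|U-U'|$ in absolute value. The Taylor remainder at $U'$ is at most $C\eta^{-2}\min\{\|y\|^2,\|y\|^3\}$. Therefore
\[
|\rho(y)|\le C\eta^{-2}\big(\|y\|\,|U-U'|+\|y\|^p\big).
\]
The linear and quadratic terms in \eqref{taylor} have the same expectations for $y=Y_j$ as for $y=G_j$, since both variables are centered, independent of $U'$, and have the same covariance.

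For the remainder, \eqref{cov} gives $\E\|Y_j\|^2=\E\|G_j\|^2\le2A^2m/n$, and the triangle inequality gives $\E\|Y_j\|^p\le(Am/\sqrt n)^p$. The Gaussian bound $\E\|G_j\|^4\le3(\E\|G_j\|^2)^2$ yields $\E\|G_j\|^p\le3\E\|Y_j\|^p$. By the Cauchy--Schwarz inequality,
\[
|\E F(U+Y_j)-\E F(U+G_j)|\le C\eta^{-2}\big(m^{1/2}n^{-1}+m^pn^{-p/2}\big).
\]
These $N\le n/m$ differences telescope, so that
\[
|\E F(Y)-\E F(G)|\le C\eta^{-2}\big(m^{-1/2}+m^{p-1}n^{1-p/2}\big).
\]
Combine this with \eqref{smooth} and choose $\eta=m^{-1/6}$.
\end{proof}

For a nonnegative trace class operator $c$ with eigenvalues $\alpha_\ell$ and orthonormal eigenfunctions $\phi_\ell$, the Brownian motion with covariance $c$ is $\Gamma_c=\sum_\ell\sqrt{\alpha_\ell}\,W_\ell\phi_\ell$, where the $W_\ell$ are independent standard Brownian motions on $[0,1]$. Since $\sum_\ell\alpha_\ell\sup_xW_\ell^2(x)$ has mean $C\tr c$, the series converges uniformly almost surely, and its supremum norm satisfies
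\begin{equation}\label{bm}
\E\|\Gamma_c\|_\infty\le C\sqrt{\tr c}.
\end{equation}
A sum of independent processes $\Gamma_c$ and $\Gamma_{c'}$ has the law of $\Gamma_{c+c'}$. For $\Gamma=\Gamma_{c_\varepsilon}$ and $\Gamma^0(x)=\Gamma(x)-x\Gamma(1)$, Parseval's identity gives $\|\Gamma^0(x)\|^2=\sum_\ell\lambda_\ell B_\ell^2(x)$, where $B_\ell(x)=W_\ell(x)-xW_\ell(1)$.

\begin{proof}[Proof of Theorem \ref{th:main}]
It suffices to show that $d(\sqrt{T_n},\|\Gamma^0\|_\infty)\to0$. For large $n$, let $m=\lceil(\log n)^7\rceil$, $N=\lfloor n/m\rfloor$ and
\[
\Phi(y)=\max_{0\le j\le N}\bigg\|\sum_{i=1}^jy_i-\frac jN\sum_{i=1}^Ny_i\bigg\|.
\]

\emph{Step 1: passing to blocks.} As $k$ runs through $0,\ldots,n$, the index $j=\lfloor k/m\rfloor$ runs through $0,\ldots,N$, and $|k/n-j/N|\le1/N$. Under $H_0$, $\sqrt n\,S^0_{n,k}=S_k-(k/n)S_n$. This differs from $S_{jm}-(j/N)S_{Nm}$ by
\[
(S_k-S_{jm})-\frac kn(S_n-S_{Nm})-\Big(\frac kn-\frac jN\Big)S_{Nm},
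\]
and each of the three terms has norm at most $m\max_{1\le i\le n}\|\varepsilon_i\|$. Since $\max_i\|\varepsilon_i\|\le(\sum_i\|\varepsilon_i\|^p)^{1/p}$,
\[
\E\big|\sqrt{T_n}-\Phi(Y)\big|\le3Amn^{1/p-1/2}\to0.
\]

\emph{Step 2: passing to Gaussian blocks.} Lemma \ref{lem:swap} with $K=N+1$ gives $d(\Phi(Y),\Phi(G))\to0$.

\emph{Step 3: the Gaussian case.} For a path $z\in C([0,1];H)$, let $\Psi_N(z)$ be $\Phi$ evaluated at the increments $z(j/N)-z((j-1)/N)$, $j=1,\ldots,N$. The map $\Psi_N$ is $2$-Lipschitz, and $\Phi(G)$ has the law of $\Psi_N(\Gamma_c)$ with $c=(Nm/n)c_m$. Split $c-c_\varepsilon=q_+-q_-$ into its positive and negative parts. By \eqref{cov}, $\tr q_\pm\to0$. Because $c+q_-=c_\varepsilon+q_+$, the independent sums $\Gamma_c+\Gamma_{q_-}$ and $\Gamma+\Gamma_{q_+}$ have the same law. Hence, by \eqref{bm},
\[
d\big(\Phi(G),\Psi_N(\Gamma)\big)\le2\E\|\Gamma_{q_-}\|_\infty+2\E\|\Gamma_{q_+}\|_\infty\to0.
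\]
Finally, $\Psi_N(\Gamma)=\max_j\|\Gamma^0(j/N)\|\to\|\Gamma^0\|_\infty$ in mean, by continuity and dominated convergence.
\end{proof}

\subsection{Proofs of Corollary \ref{cor} and Theorem \ref{th:alt}}
\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor}]
Fix finitely many paths $z_r\in C([0,1];H)$ and numbers $a_r\in(0,1]$. With $m$ and $N$ as above, put
\[
\Psi(z)=\max_ra_r\|z-z_r\|_\infty,\qquad
\Phi(y)=\max_r\max_{0\le j\le N}a_r\bigg\|\sum_{i=1}^jy_i-z_r(j/N)\bigg\|.
\]
Matching $x\in[0,1]$ with $j=\lfloor nx/m\rfloor$, as in Step 1, gives
\[
\E|\Psi(\Pi_n)-\Phi(Y)|\le Amn^{1/p-1/2}+\max_r\sup_{|x-x'|\le1/N}\|z_r(x)-z_r(x')\|\to0.
\]
Steps 2 and 3 apply to this $\Phi$, now with $K=O(N)$ and $\Psi_N(\Gamma)\to\Psi(\Gamma)$. Thus $d(\Psi(\Pi_n),\Psi(\Gamma))\to0$. For $\Psi=\|\cdot\|_\infty$, convergence of the means is the second assertion.

The first assertion follows by a standard argument (Billingsley, 1968, Section 2). Call an open ball in $C([0,1];H)$ regular if $\Gamma$ lies on its boundary with probability zero. A finite intersection $B$ of regular balls has the form $\{\Psi<s\}$ with $\Prob(\Psi(\Gamma)=s)=0$, so $\Prob(\Pi_n\in B)\to\Prob(\Gamma\in B)$. Inclusion--exclusion extends this to finite unions of regular balls. By separability, every open set $O$ is a countable union of regular balls. Hence $\liminf_n\Prob(\Pi_n\in O)\ge\Prob(\Gamma\in O)$, which is weak convergence.
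\end{proof}

\begin{proof}[Proof of Theorem \ref{th:alt}]
Let $v_k=\min\{k,k^*\}-kk^*/n$, so that $0\le v_k\le v_{k^*}\sim\theta(1-\theta)n$. Model \eqref{model} gives
\begin{equation}\label{V}
V_k:=-\sqrt n\,S^0_{n,k}=v_k\delta-\Big(S_k-\frac knS_n\Big).
\end{equation}
Consequently $\sqrt{T_n}\ge v_{k^*}\|\delta\|/\sqrt n-O_P(1)$, which proves the claim.
\end{proof}

\subsection{Proofs of Theorems \ref{th:fixed}--\ref{th:null}}
\label{app:date}

The proofs follow the customary plan of localizing the estimator and then finding the local limit, as in Aue et al.\ (2009). Both steps, for both break sizes, are read off from one factorization. Let $R_j=S_{k^*+j}-S_{k^*}$, which by stationarity has the law of $(S_j\colon j\in\mathbb{Z})$ as a process. Note that $\hat k_n^*-k^*$ maximizes
\[
\Delta_n(j)=\frac{\|V_{k^*+j}\|^2-\|V_{k^*}\|^2}{2v_{k^*}},\qquad1\le k^*+j\le n.
\]

\begin{lemma}\label{lem:date}
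Let $\delta$, possibly depending on $n$, satisfy $n\|\delta\|^2\to\infty$, and define $P_n$ by \eqref{Pn}. Then $\|\delta\|^2(\hat k_n^*-k^*)=O_P(1)$ and, for every $M>0$,
\[
\max_{|j|\le M/\|\delta\|^2}|\Delta_n(j)-P_n(j)|=o_P(1).
\]
\end{lemma}

\begin{proof}
Corollary \ref{cor} and stationarity give the first of the bounds
\begin{equation}\label{HR}
\E\Big[\max_{|j|\le J}\|R_j\|\Big]\le C\sqrt J,\qquad
\E\Big[\sup_{|j|\ge J}\frac{\|R_j\|}{|j|}\Big]\le\frac C{\sqrt J},\qquad J>0.
\end{equation}
The second follows by summing the first over the ranges $2^rJ\le|j|<2^{r+1}J$, $r\ge0$.

Put $w_j=(v_{k^*+j}+v_{k^*})/(2v_{k^*})\in[1/2,1]$. By \eqref{V},
\[
V_{k^*+j}-V_{k^*}=-\kappa(j)\delta-R_j+je,\qquad V_{k^*+j}+V_{k^*}=2v_{k^*}w_j(\delta+e_j),
\]
where $e=(\theta-k^*/n)\delta+S_n/n$ and $\|e_j\|\le4\max_{1\le k\le n}\|S_k\|/v_{k^*}$. Corollary \ref{cor} and $n\|\delta\|^2\to\infty$ show that $\zeta=\max\{\|e\|,\max_j\|e_j\|\}/\|\delta\|$ is $o_P(1)$. Taking the inner product of the two expressions gives, on the event $\zeta\le1$,
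\begin{equation}\label{factor}
\big|\Delta_n(j)/w_j-P_n(j)\big|\le3\zeta\big(|j|\,\|\delta\|^2+\|\delta\|\,\|R_j\|\big).
\end{equation}

Let $\tau=\min\{\theta,1-\theta\}$. By \eqref{HR}, with probability at least $1-C/(\tau\sqrt M)$, one has $\|R_j\|\le\tau|j|\,\|\delta\|/2$ for all $|j|\ge M/\|\delta\|^2$. If also $\zeta<\tau/12$, then for these $j$
\[
\Delta_n(j)/w_j\le(-\tau/2+6\zeta)\,|j|\,\|\delta\|^2<0.
\]
Since $\Delta_n(0)=0$, the first claim follows. Uniformly in $|j|\le M/\|\delta\|^2$, one has $w_j=1+O(|j|/n)\to1$ and, by \eqref{HR}, $\|\delta\|\,\|R_j\|=O_P(1)$. So \eqref{factor} gives the second claim as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
By \eqref{HR}, $P_n(j)\to-\infty$ almost surely as $|j|\to\infty$. Thus $P_n$ has finitely many maximizers, and a positive gap separates its maximum from all of its other values. The laws of the set of maximizers and of the gap do not depend on $n$. The claim now follows from Lemma \ref{lem:date}.
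\end{proof}

\noindent\emph{An example with ties.} Let $\theta=1/2$, $\|\delta\|=1$ and $\varepsilon_i=\xi_i\delta/2$, where the $\xi_i$ are iid uniform signs, and let $n$ be even. Each step away from $0$ changes $P_n$ by $0$ or $-1$. The maximizers of $P_n$ therefore form an interval $I_n$ containing $0$, with $1\in I_n$ exactly when $\xi_{k^*+1}=-1$ and $-1\in I_n$ exactly when $\xi_{k^*}=1$. For $j\in I_n$, one has $V_{k^*+j}=V_{k^*}+jS_n/n$, and with probability tending to one all of these are positive multiples of $\delta$. So, outside an event of vanishing probability, $\hat k_n^*-k^*$ is the right endpoint of $I_n$ if $\xi_1+\cdots+\xi_n>0$ and the left endpoint otherwise. It follows that
\[
\Prob(\hat k_n^*>k^*)\to\tfrac14,\qquad\Prob(\hat k_n^*<k^*)\to\tfrac14.
\]
The smallest maximizer of $P$ is never positive, so it is not the limit. As the errors are symmetric, the sign convention in $P$ plays no role in this.

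\medskip
The two remaining proofs use the following standard results.
\begin{itemize}
\item[(F1)] (van der Vaart and Wellner, 1996, Theorem 3.2.2.) Let $Z_n$ and $Z$ be continuous processes on $I=\mathbb{R}$ or $I=[0,1]$, with $Z_n\tod Z$ in $C(I')$ for every compact interval $I'\subset I$. If $Z$ has almost surely a unique maximizer, then every tight sequence of maximizers of $Z_n$ converges to it in distribution.
\item[(F2)] (Kim and Pollard, 1990, Lemma 2.6.) Let $Z$ be a Gaussian process with continuous paths on a $\sigma$-compact metric space, with $\mathrm{Var}(Z(s)-Z(t))>0$ for $s\ne t$. Then $Z$ almost surely has at most one maximizer.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{th:shrink}]
Let $h=\|\delta_n\|^{-2}$ and $u_n=\delta_n/\|\delta_n\|$. Interpolate $R$, $P_n$ and $\Delta_n$ linearly, and continue $\Delta_n$ by constants outside its range. Then
\[
P_n(hx)=-\kappa(x)-\langle u_n,R_{hx}\rangle/\sqrt h.
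\]
Fix $M>0$ and let $q=\lceil Mh\rceil$. On $[-M,M]$, the process $R_{hx}/\sqrt h$ has the law of
\[
\sqrt{2q/h}\,\big[\Pi_{2q}\big(\tfrac12+\tfrac{hx}{2q}\big)-\Pi_{2q}\big(\tfrac12\big)\big].
\]
By Corollary \ref{cor}, it converges weakly to a two-sided Brownian motion with covariance $c_\varepsilon$. The maps $z\mapsto\langle u_n,z(\cdot)\rangle$ are $1$-Lipschitz. Hence the bounded Lipschitz distance between the laws of $\langle u_n,R_{h\cdot}\rangle/\sqrt h$ and $\langle c_\varepsilon u_n,u_n\rangle^{1/2}W$ tends to zero. Together with Lemma \ref{lem:date} and the symmetry of $W$, this gives $\Delta_n(h\,\cdot)\tod Q$ in $C[-M,M]$.

Almost surely, $Q(x)\to-\infty$ as $|x|\to\infty$, so $Q$ has a maximizer. It is unique, trivially if $\sigma=0$ and by (F2) otherwise. The maximizers $(\hat k_n^*-k^*)/h$ of $\Delta_n(h\,\cdot)$ are tight by Lemma \ref{lem:date}, and (F1) completes the proof.
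\end{proof}

\begin{proof}[Proof of Theorem \ref{th:null}]
The function $\|\Pi_n(x)-x\Pi_n(1)\|$ is convex between consecutive points $k/n$, so $\hat k_n^*/n$ maximizes it on $[0,1]$. By Corollary \ref{cor} and (F1), it remains to show that $\|\Gamma^0(\cdot)\|$ has a unique maximizer.

Let $\mathcal B$ be the closed unit ball in the closure of the range of $c_\varepsilon$. It is compact and metrizable in the weak topology. The Gaussian process $\langle u,\Gamma^0(x)\rangle$ is continuous on the $\sigma$-compact space $(0,1)\times(\mathcal B\setminus\{0\})$. In the eigenbasis of $c_\varepsilon$, its increments have variance $\sum_\ell\lambda_\ell\mathrm{Var}(u_\ell B_\ell(x)-u_\ell'B_\ell(x'))$, which is positive unless $(x,u)=(x',u')$. Almost surely $\Gamma^0$ is not identically zero, and then each maximizer $x$ of $\|\Gamma^0(\cdot)\|$ yields a maximizer $(x,\Gamma^0(x)/\|\Gamma^0(x)\|)$ of this process. Uniqueness follows from (F2).
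\end{proof}

\end{document}
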